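# One estimator, one extra degree of freedom: testing a hierarchy of conditional parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single estimator targets a different conditional parameter for each set of attributes that is held fixed. Testing these parameters along nested sets of attributes shows how far a finding generalizes. Jin and Rothenhäusler proved that for a point null this needs no multiplicity correction. We ask what other claims cost, such as that the parameters are positive or exceed a margin.

The cost is one degree of freedom. For a scalar parameter, the worst-case asymptotic family-wise error rate of the Wald tests at threshold $z$, over all null sets and hierarchies of all depths, is exactly $e^{-z^2/2}$. Uncorrected 5% tests can therefore report a wrong sign with probability approaching 14.65%, and replacing $\chi^2_1$ by $\chi^2_2$ restores control. In dimension $d$, the worst case is at least $\mathbb P(\chi^2_{d+1}>z^2)$ and is asymptotic to this value as $z\to\infty$, with no restriction on the shape of the null set. The guarantees hold conditionally at every level. For conditioning sets that are not nested, the cost depends on the width of the family and not on its size.

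## 1 Introduction

A treatment may help the patients of the hospitals in a study without helping those of the surrounding counties or states. Each of these populations has its own conditional parameter, and one estimator serves them all, with a standard error that shrinks as more is held fixed. Jin and Rothenhäusler (2021) proposed testing the whole hierarchy and reporting the broadest population for which the result is significant.

Their error guarantee concerns the hypothesis that a conditional parameter equals zero. A reader will usually also conclude that the effect has the estimated sign in each significant population, and their own data analysis tests one-sided hypotheses. How often are such conclusions wrong? Conditional parameters are random and can change sign many times along a hierarchy, so it is not clear that any fixed critical value works at all depths. In this paper we show that one does, and we identify it.

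### 1.1 Hierarchies and random hypotheses

Let $D_1,\dots,D_n$ be i.i.d. copies of $D$. Let the attributes $Z^0,\dots,Z^m$ be functions of $D$, where $Z^0$ is constant and $Z^k$ is a function of $Z^{k+1}$. Write $\mathbf Z^k=(Z^k_1,\dots,Z^k_n)$. For an estimating function $s$, the conditional parameter $\theta^k_n\in\mathbb R^d$ solves $\sum_i\mathbb E[s(D_i,\theta)\mid Z_i^k]=0$. Level $0$ gives the super-population parameter $\theta^0$.

Let $\hat\theta_n$ be an estimator with mean-zero influence function $\phi$, and put $\varphi_k(D)=\mathbb E[\phi(D)\mid Z^k]$. Under regularity conditions, $\sqrt n(\hat\theta_n-\theta_n^k)$ is asymptotically normal with covariance $\Sigma_k=\operatorname{Cov}(\phi-\varphi_k)$, and $\Sigma_0\succeq\dots\succeq\Sigma_m$.

Given a null set $\Theta\subset\mathbb R^d$ and estimates $\hat\Sigma_k\succ0$, we consider the hypotheses and Wald statistics
$$H^k:\ \theta^k_n\in\Theta,\qquad T_k=\sqrt n\,\inf_{\theta\in\Theta}\big|\hat\Sigma_k^{-1/2}(\hat\theta_n-\theta)\big|.$$
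We reject $H^k$ when $T_k>z$. The error criterion is the conditional family-wise error rate of Jin and Rothenhäusler (2021),
$$\mathrm{FWER}_n(z)=\max_{0\le k\le m}\ \mathbb P\big(H^j\text{ is true and }T_j>z\text{ for some }j\ge k\ \big|\ \mathbf Z^k\big).$$

**Example 1.1 (Point null).** Let $d=1$ and $\Theta=\{0\}$, with the hierarchy fixed. Unless $\theta^0=0$ and $\varphi_k=0$, the hypothesis $H^k$ is false with probability tending to one. All remaining levels have $\Sigma_k=\Sigma_0$, so in effect only one test can err. This is why no correction is needed in Theorem 3.2 of Jin and Rothenhäusler (2021).

**Example 1.2 (One-sided null).** Let $D=(U,V)$ be standard Gaussian, $m=1$ and $Z^1=U$. Estimate the mean of $U+V$ and take $\Theta=(-\infty,0]$. Since $V+U$ and $V-U$ are independent,
$$\mathbb P(U\le0,\ U+V>c)=\tfrac12\mathbb P(V-|U|>c)=\tfrac12\Phi(-c/\sqrt2)^2.$$
At $z=\Phi^{-1}(1-\alpha)$, the probability of a false rejection is therefore $\alpha+\frac12\{\Phi(-z/\sqrt2)^2-\alpha^2\}$ for every $n$. This is $0.056$ at $\alpha=0.05$, so control already fails with two levels.

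### 1.2 Our contributions

**The exact cost for a scalar parameter.** The worst case over all hierarchies and null sets is $e^{-z^2/2}$, and half of this for one-sided nulls. This gives closed-form adjusted $p$-values for sign, margin and equivalence claims.

**One extra degree of freedom in every dimension.** For vector parameters, different attributes may resolve different directions, and the null set need not be convex. We prove that the worst case is still $(1+o(1))\,\mathbb P(\chi^2_{d+1}>z^2)$ as $z\to\infty$. We also give explicit depth-free bounds at fixed $z$.

**Conditional validity at any depth.** These bounds apply to asymptotically linear estimators, conditionally at all levels at once. The depth may grow with $n$ at any rate, provided the expansions and variance estimates are uniform over levels.

### 1.3 Related work

**Conditional parameters.** Abadie et al. (2014) and Buja et al. (2019) study conditional parameters for a single conditioning set. The hierarchy, the procedure and the error criterion are due to Jin and Rothenhäusler (2021). A later version of their paper (Jin and Rothenhäusler, 2024) concentrates on conditional intervals and transfer to new populations. We know of no earlier depth-free guarantee for this procedure beyond the point null.

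**Directional errors.** Shaffer (1980) showed that attaching signs to a valid stepwise procedure can break error control. For fixed-sequence testing, Grandhi et al. (2019) show that the levels $\alpha/2^{i-1}$ cannot be improved under arbitrary dependence. They also give conditions under which no correction is needed. Their parameters are fixed, whereas our true hypotheses form a random set that is correlated with the test statistics.

**Simultaneous intervals.** Bonferroni or max-$t$ intervals give valid tests, but their critical values are unbounded over hierarchies. Armstrong and Kolesár (2018) obtain critical values of iterated-logarithm order for the analogous problem of scanning bandwidths. Testing a common null set avoids this growth.

**Conditioned Brownian motion.** We rely on the classical decomposition at the last zero and the Rayleigh law of the meander (Chung, 1976; Imhof, 1984). Our half-line case follows quickly from these facts. In higher dimensions, limit laws are known for walks conditioned to stay in a fixed cone (Denisov and Wachtel, 2015). We need a bound that is uniform over obstacles and over time-varying covariances, and proving it is the main technical work.

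### 1.4 Outline of the paper

- Section 2.1 finds the worst case in the Gaussian limit, and Section 2.2 transfers it to estimators.
- Section 3 treats adjusted $p$-values and non-nested conditioning sets.
- Appendices A to C contain the proofs, and Appendix D collects auxiliary results.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\Phi$ for the standard normal distribution function. The variable $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$. We set $\operatorname{dist}_\Sigma(y,A)=\inf_{a\in A}|\Sigma^{-1/2}(y-a)|$ and drop the subscript when $\Sigma=I$. Null sets are nonempty and Borel. The statement $U_n\le V_n+o_P(1)$ means that $(U_n-V_n)_+\to0$ in probability.

## 2 The Cost of Testing a Hierarchy

### 2.1 Worst-case error in the Gaussian limit

A *Gaussian hierarchy* is a sequence $X_0,\dots,X_{m+1}$ in $\mathbb R^d$ with nonrandom $X_0$ and independent increments
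$$X_{k+1}-X_k\sim N(0,\Sigma_k-\Sigma_{k+1}),\qquad \Sigma_0\succeq\dots\succeq\Sigma_m\succ0,\quad\Sigma_{m+1}=0.$$
Here $X_k$ stands for $\sqrt n(\theta_n^k-\theta^0)$ and $X_{m+1}$ for $\sqrt n(\hat\theta_n-\theta^0)$. Define
$$\beta_d(z)=\sup\ \mathbb P\big(X_k\in A\text{ and }\operatorname{dist}_{\Sigma_k}(X_{m+1},A)>z\text{ for some }k\le m\big),\tag{2.1}$$
where the supremum runs over all depths $m$, all Gaussian hierarchies and all null sets $A$. The next three results are proved in Appendix A.

**Theorem 2.1 (Scalar parameters).** *For every $z>0$,*
$$\beta_1(z)=e^{-z^2/2}=\mathbb P(\chi_2>z).$$
*If $A$ is restricted to half-lines, the supremum is $\frac12e^{-z^2/2}$.*

The proof looks at the last true hypothesis. After that level, the parameters follow a Brownian path conditioned to avoid the null set. The conditioning pushes the estimator outward, at most from a $\chi_1$ law to a $\chi_2$ law. In dimension $d$, one might expect such a push in each coordinate. The next theorem shows that in the tail it can be gained only once.

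**Theorem 2.2 (One extra degree of freedom).** *For every $d\ge1$ and $z>0$ we have $\beta_d(z)\ge\mathbb P(\chi_{d+1}>z)$, even if $A$ is restricted to convex sets. Moreover,*
$$\lim_{z\to\infty}\frac{\beta_d(z)}{\mathbb P(\chi_{d+1}>z)}=1.$$

Hence the smallest critical value for $T_k^2$ that is valid for all hierarchies differs from the upper $\alpha$-quantile of $\chi^2_{d+1}$ by $o(1)$ as $\alpha\to0$. At a fixed level one can use the following bounds.

**Proposition 2.3 (Explicit bounds).** *For $0<a<z$,*
$$\beta_d(z)\le\frac{\mathbb P(\chi_d>z-a)}{1-2\,\mathbb P(\chi_d>a)}$$
*whenever the denominator is positive. For convex $A$ and any $0<a<z$, the denominator may be replaced by $2\Phi(a)-1$.*

For example, with $d=2$ and convex nulls, the smallest depth-free 5% threshold lies between $2.79$ and $3.28$.

**Remark 2.4 (Confidence intervals behave differently).** Take $d=1$ and $\Sigma_k=4^{-k}$. The standardized errors $2^k(X_{m+1}-X_k)$, $k\le m$, form a stationary Gaussian autoregression with coefficient $1/2$. Their maximum diverges as $m\to\infty$, so no fixed multiplier gives simultaneous intervals at all depths. It is essential that all levels are tested against the same null set.

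### 2.2 Conditionally valid testing

We now let the hierarchy, its depth and the null set depend on $n$, with the law of $D$ fixed. Put $\theta_n^{m+1}=\hat\theta_n$, $\varphi_{m+1}=\phi$ and $\xi_k=n^{-1/2}\sum_i\varphi_k(D_i)$.

**Assumption 2.5 (Asymptotic linearity).** $\max_{k\le m+1}|\sqrt n(\theta_n^k-\theta^0)-\xi_k|=o_P(1)$.

**Assumption 2.6 (Moments and variances).** We have $\mathbb E|\phi|^4<\infty$ and $\Sigma_m\succeq c_0I$ for a constant $c_0>0$. The estimates satisfy $\max_{k\le m}\lambda_{\max}(\Sigma_k-\hat\Sigma_k)\le o_P(1)$.

For a fixed hierarchy, these follow from the conditions that Jin and Rothenhäusler (2021) impose for inference at a single level. Conservative variance estimates are allowed. The next theorem is proved in Appendix B.

**Theorem 2.7 (Conditional FWER control).** *Under Assumptions 2.5 and 2.6, for every sequence of null sets $\Theta_n$ and all $0<z'<z$,*
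$$\mathrm{FWER}_n(z)\le\beta_d(z')+o_P(1).$$
*If all $\Theta_n$ are half-lines, or all are convex, the supremum (2.1) may be restricted to that class.*

**Remark 2.8 (Sharpness).** Every Gaussian hierarchy occurs exactly, at every $n$. Let $D$ be a copy of $(X_j-X_0)_{j\le m+1}$, and let $Z^k$ consist of its entries up to index $k$. Estimate the mean of the last entry by the sample mean, and take $\Theta_n=(A-X_0)/\sqrt n$. The lower bounds of Section 2.1 thus hold for sample means.

## 3 Applications

### 3.1 Adjusted p-values and signs

Let $d=1$ and $\hat\sigma_k^2=\hat\Sigma_k$. When the variance estimates are sorted, the rejected levels form a set $\{\hat k,\dots,m\}$. The resulting report is that the finding holds at level $\hat k$ and at every finer level. The following corollary protects that whole statement. Proofs for this section are in Appendix C.

**Corollary 3.1.** *Let Assumptions 2.5 and 2.6 hold, and let $0<\alpha<1/2$.*

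*(i) For any null sets, rejecting $H^k$ when $\exp(-T_k^2/2)<\alpha$ gives conditional FWER at most $\alpha+o_P(1)$. For half-lines one may use $\frac12\exp(-T_k^2/2)$ instead.*

*(ii) Suppose $\theta_n^k$ is declared to have the strict sign of $\hat\theta_n$ whenever $\sqrt n|\hat\theta_n|>z\hat\sigma_k$. The conditional family-wise rate of wrong declarations is at most $e^{-z^2/2}+o_P(1)$, and this constant cannot be lowered.*

| Claim | Nominal level | Usual threshold | Its worst-case error | Corrected threshold |
|---|---|---|---|---|
| One-sided | 0.05 | 1.645 | 0.1293 | 2.146 |
| One-sided | 0.01 | 2.326 | 0.0334 | 2.797 |
| Sign | 0.05 | 1.960 | 0.1465 | 2.448 |
| Sign | 0.01 | 2.576 | 0.0362 | 3.035 |

*Table 1: Worst-case errors and depth-free thresholds, computed from Theorem 2.1.*

At the 5% level, the corrected thresholds are below Bonferroni's as soon as there are four levels. The adjusted $p$-value $e^{-T^2/2}$ coincides with the minimum Bayes factor of Edwards et al. (1963). Here it arises as a sharp frequentist error rate.

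### 3.2 Conditioning sets that are not nested

An analyst may add attributes in several different orders. The *width* of a finite family of conditioning sets is the largest number of its members of which none contains another.

**Corollary 3.2.** *Suppose the family has width at most a fixed $w$, and Assumptions 2.5 and 2.6 hold uniformly over it. For $0<z'<z$, the marginal probability of any false rejection is at most $w\beta_d(z')+o(1)$. For the sign declarations of Corollary 3.1, the worst-case asymptotic error over such families is at most $we^{-z^2/2}$, and it is asymptotic to this value as $z\to\infty$.*

Thus $z=\sqrt{2\log(w/\alpha)}$ suffices for a scalar parameter, however many conditioning sets are examined.

## 4 Discussion

Testing a hierarchy against a general null set has a cost, but the cost is bounded over all depths. For scalar parameters it is exactly the step from $\chi^2_1$ to $\chi^2_2$.

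Two limitations remain. First, these are worst-case results, and for a short hierarchy with similar variances a max-$t$ threshold can be smaller. Second, for $d\ge2$ our upper and lower bounds match only as $z\to\infty$. We do not know whether $\beta_d(z)=\mathbb P(\chi_{d+1}>z)$ for every $z$.

## A Proofs of Results in Section 2.1

### A.1 Reduction to the last true hypothesis

A *monitored path* consists of a null set $A$, a finite set $J\subset(0,1)$ and a continuous process $(X_t)_{0\le t\le1}$. The process has nonrandom $X_0$ and independent centered Gaussian increments. Its covariance $C_t=\operatorname{Cov}(X_t)$ satisfies $C_1=I$, and $I-C_t\succ0$ for $t<1$. Let $(\mathcal F_t)$ be its filtration, and define the survival events
$$S_t=\{X_j\notin A\text{ for all }j\in J\cap[0,t]\},\qquad S=S_1.$$

**Lemma A.1.** *Suppose that every monitored path in $\mathbb R^d$ with $X_0\in A$ satisfies*
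$$\mathbb P\big(S,\ \operatorname{dist}(X_1,A)>z\big)\le\epsilon\,\mathbb P(S).\tag{A.1}$$
*Then $\beta_d(z)\le\epsilon$. The same holds within the class of convex sets.*

*Proof.* In a Gaussian hierarchy, let $k^*$ be the last $k\le m$ with $X_k\in A$, if there is one. Since $\operatorname{dist}_{\Sigma_k}$ is nondecreasing in $k$, an error occurs if and only if one occurs at $k^*$.

Condition on $X_0,\dots,X_k$ with $X_k\in A$. Interpolate the later increments by Brownian motions, multiply by $\Sigma_k^{-1/2}$, and rescale time to $[0,1]$. This gives a monitored path in which $J$ corresponds to levels $k+1,\dots,m$ and $S=\{k^*=k\}$. By (A.1), $\mathbb P(k^*=k,\text{ error})\le\epsilon\,\mathbb P(k^*=k)$. Summing over $k$ proves the lemma. ∎

### A.2 Proofs of Theorem 2.1 and the lower bound in Theorem 2.2

**Upper bound for $d=1$.** Write a monitored path as $X_t=W_{C_t}$, where $W$ is a Brownian motion on $[0,1]$ started in $A$. The complement of $\bar A$ is a countable union of disjoint open intervals. Fix one such interval $O$ and a finite endpoint $a$. Let $g$ and $M$ be the last visit to $a$ and the meander of Lemma D.1, and set
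$$G_{O,a}=\{W\text{ visits }a,\text{ and }W_t\in O\text{ for }g<t\le1\}.$$
These events partition $\{W_1\notin\bar A\}$.

Given a visit to $a$, the event $G_{O,a}$ says that the final sign points into $O$ and that $\max M<|O|/\sqrt{1-g}$, where $|O|$ is the length of $O$. On $G_{O,a}$, survival is decided by the path up to $g$, and $\operatorname{dist}(W_1,A)\le|W_1-a|\le M_1$. Condition on the path up to $g$ and on the sign. Lemmas D.1(i) and D.2 then give
$$\mathbb P\big(S,\ G_{O,a},\ \operatorname{dist}(W_1,A)>z\big)\le e^{-z^2/2}\,\mathbb P(S,\ G_{O,a}).$$
Summing over $(O,a)$ proves (A.1) with $\epsilon=e^{-z^2/2}$.

**Upper bound for half-lines.** By symmetry, assume $\bar A=(-\infty,a]$. Write $X_k=W_{\Sigma_0-\Sigma_k}$ for a Brownian motion $W$ on $[0,\Sigma_0]$. An error at level $k$ forces a visit to $a$ with $\Sigma_0-g\le\Sigma_k$. It therefore forces a positive final sign and $M_1>z$. This has probability at most $\frac12e^{-z^2/2}$.

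**Lower bounds.** Let $W$ be a Brownian motion on $[0,1]$ from $0$, with last zero $g$ and meander $M$. Put $t_k=k/(m+1)$.

First take $X_k=W_{t_k}$ and $A=(-\infty,0]$. On the event $\{W_1>0,\ M_1>z\}$, we have $W_1>z\sqrt{1-t}$ for all $t$ near $g$. By Lemma D.1(iii), $W$ almost surely takes negative values in every left neighborhood of $g$. So there is an open interval of times at which $W_t<0$ and $W_1>z\sqrt{1-t}$, and the grid meets it for all large $m$. By Fatou's lemma, the lower limit of the error probability is at least $\frac12e^{-z^2/2}$.

Next let $N$ be an independent standard Gaussian vector in $\mathbb R^{d-1}$. Take
$$X_k=(W_{t_k},0)\ \ (k\le m),\qquad X_{m+1}=(W_1,N),\qquad A=[-\delta,\delta]\times\{0\}^{d-1}.$$
Then $\Sigma_k=\operatorname{diag}(1-t_k,1,\dots,1)$, and $X_k\in A$ when $t_k$ is near $g$. Fatou's lemma gives
$$\beta_d(z)\ge\mathbb P\Big(\frac{(|W_1|-\delta)_+^2}{1-g}+|N|^2>z^2\Big).$$
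As $\delta\downarrow0$, the right side tends to $\mathbb P(M_1^2+|N|^2>z^2)=\mathbb P(\chi_{d+1}>z)$. The case $d=1$ completes the proof of Theorem 2.1. ∎

### A.3 Proof of Proposition 2.3

For a monitored path started in $A$, let $\tau$ be the first time that $\operatorname{dist}(X_t,A)=a$. Put $p=\mathbb P(\tau<1,\ S_\tau)$. Given $\mathcal F_\tau$, the later increments are independent and Gaussian, with total covariance at most $I$. Hence
$$\mathbb P\big(S,\ \operatorname{dist}(X_1,A)>z\big)\le p\,\mathbb P(\chi_d>z-a).$$

The path avoids $A$ after $\tau$ if $\sup_{t\ge\tau}|X_t-X_\tau|<a$. By Lévy's maximal inequality, $\mathbb P(S)\ge p\{1-2\mathbb P(\chi_d>a)\}$. If $A$ is convex, it lies in a half-space at distance $a$ from $X_\tau$. The reflection principle for the normal coordinate then gives $\mathbb P(S)\ge p\{2\Phi(a)-1\}$. In both cases Lemma A.1 applies. ∎

### A.4 Proof of the upper bound in Theorem 2.2

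We prove (A.1) with $\epsilon=(1+o(1))\mathbb P(\chi_{d+1}>z)$, uniformly over monitored paths. The plan is to bound the error probability from above, and the survival probability from below, by the same functional of the path at an early time. Fix $\eta\in(0,1)$ and let $z\ge2$.

**Step 1: restarting the path.** Let $B=\{y:\operatorname{dist}(y,A)>z\}$. This set is open, and we may assume it is nonempty. The function $t\mapsto\operatorname{dist}_{I-C_t}(X_t,B)$ is continuous on $[0,1)$ and is at least $z$ at $t=0$. If $X_1\in B$, it vanishes for $t$ near $1$, so it equals $z-\eta/z$ at a first time $\tau<1$.

Condition on $\mathcal F_\tau$, on the event $\{\tau<1\}\cap S_\tau$. Apply the map $x\mapsto(I-C_\tau)^{-1/2}(x-X_\tau)$, which does not decrease distances, and rescale time. It thus suffices to show $\mathbb P(S,\ X_1\in B)\le\epsilon\,\mathbb P(S)$ for monitored paths and open sets $B$ satisfying
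$$X_0=0,\qquad\operatorname{dist}(0,B)=z-\eta/z,\qquad|x-y|\ge z\ \text{ for }x\in A,\ y\in\bar B.$$

For a unit vector $u$, define
$$r_u=\inf\{r\ge0:ru\in\bar B\},\qquad h_u=z(r_u-z),\qquad\ell_u(x)=z\,u\cdot x-h_u,$$
with $\ell_u=-\infty$ if $r_u=\infty$. The map $u\mapsto h_u$ is lower semicontinuous and has minimum $-\eta$, attained at some $u_0$. We claim that
$$\ell_u(x)\le|x|^2\qquad\text{for all }x\in A\text{ and all }u.\tag{A.2}$$
Indeed, $|x-r_uu|\ge z$ gives $u\cdot x\le(r_u^2-z^2+|x|^2)/(2r_u)$. The claim follows from $(r_u^2-z^2)/(2r_u)\le r_u-z$ and $2r_u\ge z$.

**Step 2: a crude bound on survival.** We show that there is $c=c(\eta,d)>0$ such that, for all large $z$,
$$z\,\mathbb P(S)\ge c.\tag{A.3}$$
Put $a=\eta/4$ and $K_0=(2d+2)^2/a^2$. Choose $t_0$ with $z^2u_0^\top C_{t_0}u_0=K_0$. Let $F$ be the set of paths $x$ on $[0,t_0]$ with $|x_t|\le a$ and $z|u_0\cdot x_t|\le a$ throughout.

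The Gaussian correlation inequality (Royen, 2014) states that symmetric convex events of a centered Gaussian law are positively correlated. Each coordinate of $X$ is a time-changed Brownian motion, and so is $zu_0\cdot X$. Hence, for a standard Brownian motion $W$,
$$\mathbb P(X\in F)\ge\mathbb P\Big(\sup_{[0,1]}|W|\le a/\sqrt d\Big)^d\ \mathbb P\Big(\sup_{[0,K_0]}|W|\le a\Big)=:c_1>0.$$

The variable $\zeta=aK_0^{-1/2}z\,u_0\cdot X_{t_0}$ has variance $a^2$. For $t\le t_0$, put $f_t=\operatorname{Cov}(X_t,\zeta)=aK_0^{-1/2}zC_tu_0$. The Cameron–Martin formula and the symmetry of $F$ give
$$\mathbb P(X-f\in F)=e^{-a^2/2}\,\mathbb E[\cosh\zeta;\ X\in F]\ge e^{-a^2/2}c_1.$$
Since $C_t^2\preceq C_t$, we have $|f_t|\le a$. Also $zu_0\cdot f_t\ge0$, with value $2d+2$ at $t_0$. So on $\{X-f\in F\}$,
$$|X_t|^2\le\eta^2/4<3\eta/4\le\ell_{u_0}(X_t)\quad(t\le t_0),\qquad\ell_{u_0}(X_{t_0})\ge2d+2.$$
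By (A.2), the path avoids $A$ up to $t_0$. For later times, with $U_t=X_t-X_{t_0}$,
$$\ell_{u_0}(X_t)-|X_t|^2\ge1+2d+z\,u_0\cdot U_t-2|U_t|^2.$$
By Lemma D.4, the right side stays positive with probability at least $1/(2z)$ for large $z$. This proves (A.3).

**Step 3: the error probability in polar coordinates.** Let $\nu$ be the uniform probability measure on the unit sphere. Fix $\delta>0$, put $L=2d+2$, and take $\gamma_0=\gamma_0(L,\delta)$ from Lemma D.3. Choose $K$ with $\nu\{u:Ku_1^2<\gamma_0\}\le\delta$, where $u_1$ is the first coordinate. From here on, $o(1)$ refers to $z\to\infty$ with $\eta,\delta,K,d$ fixed, uniformly in everything else.

Choose $t_1$ so that $C=C_{t_1}$ has largest eigenvalue $K/z^2$. Write $Y=X_{t_1}$ and $\gamma_u=z^2u^\top Cu$. If $e$ is a top unit eigenvector, then $\gamma_u\ge K(u\cdot e)^2$, so $\nu\{\gamma_u<\gamma_0\}\le\delta$.

Apply the inequality $\frac12x^\top(I-C)^{-1}x\ge zu\cdot x-\frac{z^2}2u^\top(I-C)u$ at $x=ru-Y$. It shows that the conditional density of $X_1$ at $ru$, given $\mathcal F_{t_1}$, is at most
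$$(1+o(1))\,(2\pi)^{-d/2}\,e^{-z^2/2}\,e^{-z(r-z)}\,e^{zu\cdot Y-\gamma_u/2}.$$
The last factor has mean one. Since $h_u\ge-1$,
$$\int_{r_u}^\infty r^{d-1}e^{-z(r-z)}dr=z^{d-2}\int_{h_u}^\infty(1+q/z^2)^{d-1}e^{-q}\,dq=z^{d-2}\big(e^{-h_u}+o(1)\big).$$
We also have $\mathbb P(\chi_d>z)\sim\omega_d(2\pi)^{-d/2}z^{d-2}e^{-z^2/2}$, where $\omega_d$ is the area of the sphere. Integrating over $\{ru:r\ge r_u\}\supset B$ gives
$$\frac{\mathbb P(S,\ X_1\in B)}{\mathbb P(\chi_d>z)}\le\int\mathbb E\big[e^{\ell_u(Y)-\gamma_u/2};\ S_{t_1}\big]\,\nu(du)+o(1).\tag{A.4}$$
Each integrand is at most $e^{-h_u}\le e^\eta$.

**Step 4: replacing the exponential by a linear function.** For $t\le t_1$, let $S'_t\supset S_t$ be the event that no $j\in J\cap[0,t]$ has both $X_j\in A$ and $|X_j|^2\le\eta$. Write $S'=S'_{t_1}$.

Fix $u$ with $r_u<\infty$ and $\gamma_u\ge\gamma_0$. We can write $\ell_u(X_t)-\eta=W_{z^2u^\top C_tu}$, where $W$ is a Brownian motion on $[0,\gamma_u]$ with $W_0\le0$. By (A.2), $S'$ can be violated only at times when $W\le0$. So on $\{W_{\gamma_u}>0\}$, only the monitoring times up to the last zero of $W$ matter.

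By independence of increments, $\mathbb P(S'_j\mid W)$ depends only on $W$ up to time $z^2u^\top C_ju$. Hence, on $\{W_{\gamma_u}>0\}$, the variable $\Psi=\mathbb P(S'\mid W)$ is a function of the path up to its last zero. Lemma D.3 yields
$$\mathbb E\big[e^{\ell_u(Y)-\gamma_u/2};\ S'\big]\le e^\eta\Big\{(2+\delta)\,\mathbb E\big[(\ell_u(Y)-L)_+;\ S'\big]+\delta\Big\}.$$
Put $R=\int(\ell_u(Y)-L)_+\,\nu(du)$. The directions with $\gamma_u<\gamma_0$ contribute at most $e^\eta\delta$ to (A.4), so
$$\frac{\mathbb P(S,\ X_1\in B)}{\mathbb P(\chi_d>z)}\le e^\eta(2+\delta)\,\mathbb E[R;\ S']+2e^\eta\delta+o(1).\tag{A.5}$$

**Step 5: a sharp bound on survival.** Let $\kappa=\int(u_1)_+\,\nu(du)$. Given $Y$ with $|Y|\le1$, define
$$O=\{u:\ell_u(Y)>L\},\qquad p=\nu(O)/\kappa,\qquad v=\kappa^{-1}\int_Ou\,\nu(du).$$
For every unit vector $e$ we have $\int_O e\cdot u\,\nu(du)\le\kappa$, so $|v|\le1$.

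Let $U_t=X_t-Y$ for $t\ge t_1$. If $X_t\in A$, then integrating (A.2) over $O$ gives
$$R/\kappa+Lp+z\,v\cdot U_t\le p|Y+U_t|^2\le2p+2p|U_t|^2.$$
As $L-2=2d$, the path avoids $A$ as long as $R/\kappa+2pd+zv\cdot U_t>2p|U_t|^2$. Apply Lemma D.4 with $\lambda=2p\le2/\kappa$. On $S_{t_1}\cap\{|Y|\le1\}$ we get
$$\mathbb P(S\mid\mathcal F_{t_1})\ge\sqrt{2/\pi}\,\frac{R}{\kappa z}-c_2(1+R^3)z^{-3/2},\qquad c_2=c_2(d).$$

Now $R\le z|Y|$, and $zY$ is centered Gaussian with covariance at most $KI$. So the moments of $R$ are bounded in $z$. On $G=\{\sup_{t\le t_1}|X_t|^2\le\eta\}$ we have $S'=S_{t_1}$ and $|Y|\le1$. Doob's inequality gives $\mathbb P(G^c)\le dK/(\eta z^2)$, so $\mathbb E[R;\,G^c]=o(1)$. Taking expectations,
$$\mathbb E[R;\ S']\le\sqrt{\pi/2}\;\kappa\,z\,\mathbb P(S)+o(1).\tag{A.6}$$

**Step 6: conclusion.** Combining (A.3), (A.5) and (A.6) gives
$$\frac{\mathbb P(X_1\in B\mid S)}{z\,\mathbb P(\chi_d>z)}\le e^\eta(1+\delta/2)\sqrt{2\pi}\,\kappa+\frac{2e^\eta\delta+o(1)}{c(\eta,d)}.$$
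Apply Step 1 and Lemma A.1. Then let $z\to\infty$, $\delta\to0$ and $\eta\to0$, in that order, to obtain
$$\limsup_{z\to\infty}\frac{\beta_d(z)}{z\,\mathbb P(\chi_d>z)}\le\sqrt{2\pi}\,\kappa.$$

The product $\kappa\,\mathbb E\chi_d$ is the mean of the positive part of a standard normal variable, so $\sqrt{2\pi}\,\kappa=1/\mathbb E\chi_d$. Finally, the density of $\chi_{d+1}$ at $r$ is $r/\mathbb E\chi_d$ times that of $\chi_d$. Hence $\mathbb P(\chi_{d+1}>z)\ge z\,\mathbb P(\chi_d>z)/\mathbb E\chi_d$, which completes the proof. ∎

## B Proof of Theorem 2.7

Put $A=\sqrt n(\Theta_n-\theta^0)$. Fix $\delta>0$, and fix $\epsilon\in(0,1)$ small enough that $(1-\epsilon)z-5\epsilon/\sqrt{c_0}\ge z'$.

**Reduction to boundedly many levels.** Group the levels $k\le m$ by the value of $\lfloor\mathbb E|\varphi_k|^2/\delta\rfloor$. This gives at most $1+\mathbb E|\phi|^2/\delta$ blocks of consecutive levels. Let $\bar k$ be the last level in the block of $k$.

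For a block $\{p,\dots,q\}$, put $\Delta=\varphi_q-\varphi_p$. Then $\mathbb E|\Delta|^2\le\delta$ and $\mathbb E|\Delta|^4\le16\,\mathbb E|\phi|^4$. The sequence $(\xi_k)$ is a martingale in $k$, so Doob's inequality gives
$$\mathbb P\Big(\max_{p\le k\le q}|\xi_k-\xi_p|>\epsilon/2\Big)\le16\epsilon^{-4}\big\{3(\mathbb E|\Delta|^2)^2+n^{-1}\mathbb E|\Delta|^4\big\}.$$
Let $G$ be the event that the maximum in Assumption 2.5 is at most $\epsilon$ and that, for all $k\le m$, both $|\xi_k-\xi_{\bar k}|\le\epsilon$ and $\hat\Sigma_k\succeq(1-\epsilon)^2\Sigma_k$. The values $\mathbb E|\Delta|^2$ sum over blocks to at most $\mathbb E|\phi|^2$. Therefore
$$\limsup_n\mathbb P(G^c)\le48\,\epsilon^{-4}\delta\,\mathbb E|\phi|^2.$$

Since $\Sigma_{\bar j}\preceq\Sigma_j$, a false rejection at level $j$ on the event $G$ implies
$$\operatorname{dist}(\xi_{\bar j},A)\le2\epsilon,\qquad\operatorname{dist}_{\Sigma_{\bar j}}(\xi_{m+1},A)>(1-\epsilon)z-\epsilon/\sqrt{c_0}.\tag{B.1}$$
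For a block end $q$, let $E_q$ be the event that (B.1) holds at some block end $\bar j\ge q$.

**Gaussian approximation.** Stack the vectors $\xi_j-\xi_q$, where $j$ runs over $m+1$ and the block ends $j\ge q$. The dimension of this vector is bounded in $n$. Given $\mathbf Z^q$, it is a normalized sum of $n$ independent centered vectors.

By the fourth-moment condition, its conditional covariance differs from its unconditional covariance by $O_P(n^{-1/2})$. The conditional third absolute moments of the normalized summands also sum to $O_P(n^{-1/2})$. The covariances are bounded, so Lyapunov's theorem applies along subsequences on which they converge. Hence the Prokhorov distance between the conditional law and the centered Gaussian law with the unconditional covariance tends to zero in probability. Let $G'$ be the event that this distance is below $\epsilon$ for every block end $q$. Then $\mathbb P(G')\to1$.

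Martingale increments are orthogonal. After adding $\xi_q$, the Gaussian law is thus that of a Gaussian hierarchy started at $\xi_q$, with covariances $\Sigma_j$. Let $A'=\{x:\operatorname{dist}(x,A)\le3\epsilon\}$. Any vector $(x_j)$ within $\epsilon$ of one satisfying (B.1) has $x_{\bar j}\in A'$ and $\operatorname{dist}_{\Sigma_{\bar j}}(x_{m+1},A')>z'$. By the definition of the Prokhorov distance, on $G'$,
$$\mathbb P(E_q\mid\mathbf Z^q)\le\beta_d(z')+\epsilon\qquad\text{for all block ends }q.$$
If $A$ is a half-line or is convex, then so is $A'$.

**All levels at once.** Put $V=\mathbf 1_{G^c}+\mathbf 1_{(G')^c}$. Conditioning first on $\mathbf Z^{\bar k}$ and then on $\mathbf Z^k$ gives
$$\mathrm{FWER}_n(z)\le\beta_d(z')+\epsilon+\max_k\mathbb E[V\mid\mathbf Z^k].$$
By Doob's inequality, the last term exceeds $\epsilon$ with probability at most $\mathbb EV/\epsilon$. Thus
$$\limsup_n\mathbb P\big(\mathrm{FWER}_n(z)>\beta_d(z')+2\epsilon\big)\le48\,\epsilon^{-5}\delta\,\mathbb E|\phi|^2.$$
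Let $\delta\to0$. Since $\epsilon$ can be taken arbitrarily small, the theorem follows. ∎

## C Proofs of Results in Section 3

*Proof of Corollary 3.1.* Part (i) follows from Theorems 2.1 and 2.7 by letting $z'\uparrow z$.

In part (ii), a wrong declaration is a false rejection of $(-\infty,0]$ or of $[0,\infty)$, which gives the upper bound. In the hierarchy $X_k=W_{t_k}$ of Appendix A.2, these two error events are disjoint, and each has probability tending to $\frac12e^{-z^2/2}$. Sharpness follows from Remark 2.8. ∎

*Proof of Corollary 3.2.* By Dilworth (1950), a family of width at most $w$ is a union of at most $w$ chains. Add the empty set to each chain as level $0$. Theorem 2.7 and Corollary 3.1, with a union bound, give the upper bounds.

For the lower bound, take standard Brownian motions $W^1,\dots,W^w$ on $[0,1]$ that share an endpoint $Y$ and are conditionally independent given $Y$. Let $D$ record their values on the grid $(t_k)$, and estimate $\mathbb EY$ by the sample mean. Level $k$ of chain $l$ conditions on $W^l_{t_1},\dots,W^l_{t_k}$, so its projected influence function is $W^l_{t_k}$.

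Let $g_l$ be the last zero of $W^l$, and put $R_l=|Y|/\sqrt{1-g_l}$. As in Appendix A.2, the lower limit of the sign error as $m\to\infty$ is at least $\mathbb P(\max_lR_l>z)$.

By Lemma D.1, $R_l$ is Rayleigh and independent of the arcsine variable $g_l$. In polar coordinates, $R_l(\sqrt{1-g_l},\sqrt{g_l})$ is therefore a pair of independent half-normal variables. Conditional independence now shows that, jointly in law, $R_l^2=Y^2+N_l^2$, where $Y,N_1,\dots,N_w$ are independent standard normal variables. Since $(N_1^2+N_2^2)/2$ is a standard exponential variable,
$$\mathbb P(R_1>z,\ R_2>z)\le\mathbb P\big(Y^2+\tfrac12(N_1^2+N_2^2)>z^2\big)=\mathbb E\min\big(1,e^{Y^2-z^2}\big)=O\big(z^{-1}e^{-z^2/2}\big).$$
Bonferroni's lower bound gives $\mathbb P(\max_lR_l>z)\ge(w-o(1))e^{-z^2/2}$. ∎

## D Auxiliary Results

The first lemma is classical; see Chung (1976), Imhof (1984) and Revuz and Yor (1999, Chapter XII). A general starting point reduces to $W_0=a$ by the strong Markov property and scaling.

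**Lemma D.1 (Last-visit decomposition).** *Let $W$ be a real Brownian motion on $[0,\gamma]$, and let $a\in\mathbb R$. On the event that $W$ visits $a$, let $g$ be the time of the last visit, and put $M_s=|W_{g+s(\gamma-g)}-a|/\sqrt{\gamma-g}$ for $0\le s\le1$.*

*(i) Given this event, the triple consisting of the path up to $g$ (including $g$), the sign of $W_\gamma-a$ and the process $M$ is independent. The sign is uniform, and $M$ is a standard meander, with $\mathbb P(M_1>r)=e^{-r^2/2}$.*

*(ii) Given $M_1=r$, the meander has the law of $(|b_s+sre_1|)_{s\le1}$, where $b$ is a standard Brownian bridge in $\mathbb R^3$.*

*(iii) If $W_0=a$, then $g/\gamma$ has the arcsine law, and given $g$ the path up to $g$ is a Brownian bridge.*

**Lemma D.2.** *For $z>0$ and $\ell\in(0,\infty]$, we have $\mathbb P(M_1>z,\ \max M<\ell)\le e^{-z^2/2}\,\mathbb P(\max M<\ell)$.*

*Proof.* The paths in $\mathbb R^3$ with supremum norm below $\ell$ form a symmetric convex set. By Anderson (1955), the probability of such a set does not increase as a centered Gaussian law is shifted further along a fixed direction. So by Lemma D.1(ii), $\mathbb P(\max M<\ell\mid M_1=r)$ is nonincreasing in $r$. Its covariance with the nondecreasing function $\mathbf 1\{r>z\}$, under the law of $M_1$, is therefore at most zero. ∎

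**Lemma D.3.** *For $L,\delta>0$ there is $\gamma_0$ such that the following holds for $\gamma\ge\gamma_0$. Let $W$ be a Brownian motion on $[0,\gamma]$ with $W_0\le0$. Let $\Psi\in[0,1]$ be a functional of $W$ that, on $\{W_\gamma>0\}$, depends only on the path up to the last zero $g$. Then*
$$\mathbb E\big[\Psi e^{W_\gamma-\gamma/2}\big]\le(2+\delta)\,\mathbb E\big[\Psi(W_\gamma-L)_+\big]+\delta.$$

*Proof.* On $\{W_\gamma\le\gamma/2\}$ we have $e^{W_\gamma-\gamma/2}\le e^{W_\gamma/2-\gamma/4}$. So this event contributes at most $e^{-\gamma/8}$ to the left side.

By Lemma D.1(i), the measure $\mathbb E[\Psi;\ W_\gamma\in dy]$ on $(0,\infty)$ is a mixture of Rayleigh laws with scales $\sqrt{\gamma-g}\le\sqrt\gamma$. Its density is therefore $\psi(y)\,ye^{-y^2/(2\gamma)}$ with $\psi$ nonincreasing. It follows that
$$\mathbb E\big[\Psi e^{W_\gamma-\gamma/2};\ W_\gamma>\gamma/2\big]\le\psi(\gamma/2)\int_0^\infty y\,e^{-(y-\gamma)^2/(2\gamma)}dy,$$
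$$\mathbb E\big[\Psi(W_\gamma-L)_+\big]\ge\psi(\gamma/2)\int_0^{\gamma/2}(y-L)_+\,y\,e^{-y^2/(2\gamma)}dy.$$
As $\gamma\to\infty$, the two integrals are asymptotic to $\sqrt{2\pi}\,\gamma^{3/2}$ and $\sqrt{\pi/2}\,\gamma^{3/2}$. Their ratio tends to $2$, which proves the lemma. ∎

**Lemma D.4.** *Let $U$ be a continuous process in $\mathbb R^d$ on a compact time interval, started at $0$, with independent centered Gaussian increments and total covariance at most $I$. Let $|v|\le1$, $0\le\lambda\le\Lambda$, $x\ge0$ and $z\ge1$. Then, for a constant $c=c(\Lambda,d)$,*
$$\mathbb P\big(x+\lambda d+z\,v\cdot U_t>\lambda|U_t|^2\text{ for all }t\big)\ge\sqrt{2/\pi}\;\frac xz-c\,(1+x^3)\,z^{-3/2}.$$

*Proof.* The process $N_t=zv\cdot U_t-\lambda(|U_t|^2-\mathbb E|U_t|^2)=\int(zv-2\lambda U)\cdot dU$ is a continuous martingale. Since $\mathbb E|U_t|^2\le d$, the event holds whenever $\min N>-x$.

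By Minkowski's inequality, the quadratic variation of $N$ is at most $(z+2\lambda\sqrt d\,\sup|U|)^2$. By Lévy's inequality, $\sup|U|\le\sqrt z$ outside an event of probability at most $2\mathbb P(\chi_d^2>z)$. Write $N$ as a time-changed Brownian motion, using the Dambis–Dubins–Schwarz theorem. The reflection principle then gives
$$\mathbb P(\min N>-x)\ge2\Phi\Big(\frac{x}{z+2\Lambda\sqrt{dz}}\Big)-1-2\,\mathbb P(\chi_d^2>z).$$
The claim follows from $2\Phi(y)-1\ge\sqrt{2/\pi}\,(y-y^3/6)$ for $y\ge0$. ∎
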